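\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\kwd}[1]{\ensuremath{\mathsf{#1}}}
\newcommand{\Obl}{\mathcal{O}}
\newcommand{\Ob}{\odot}
\newcommand{\Obls}{\circledcirc}
\newcommand{\ann}{\kwd{ann}}
\newcommand{\summ}{\kwd{sum}}

\begin{document}

\title{Full Compliance of Structured Business Processes with a Fixed Conditional Obligation:\\ Linear Time or coNP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In this paper, we classify the complexity of checking whether a structured business process model is fully compliant with a fixed achievement or maintenance obligation whose requirement, trigger and deadline are arbitrary propositional formulae. The answer depends on whether the obligation has an \emph{obstruction}, a configuration of at most five truth assignments. Without an obstruction, the problem takes time linear in the size of the model, even with loops and recursive sub-processes; the constant factor is $2^{O(k^2)}$ for $k$ propositions. With an obstruction, it is co\textbf{NP}-complete for acyclic models, \textbf{PSPACE}-complete with loops, and undecidable with recursion.

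Obligations made of literals have no obstruction, so the result strengthens the polynomial-time theorem of Colombo Tosatto, Governatori and van Beest, which covers literals and acyclic models. We also show that partial compliance of an acyclic structured model with a single conditional obligation made of literals is \textbf{NP}-complete, a case those authors left open.
\end{abstract}

\section{Introduction}

A business process model with concurrent branches can stand for exponentially many executions, and one with loops for infinitely many. An organisation that has to certify all of them against a regulation therefore needs to know which regulations can be checked without enumerating the executions.

Colombo Tosatto et al.~\cite{hard} showed that \emph{full compliance}, the compliance of every execution, is co\textbf{NP}-complete for acyclic structured models. Colombo Tosatto, Governatori and van Beest~\cite{source} then gave a polynomial algorithm for these models when the requirement, trigger and deadline of each obligation are literals. It traverses the model once per trigger task, so it is quadratic per obligation in the worst case. They later showed that a single unconditional obligation over formulae is already co\textbf{NP}-hard~\cite{global}. In these hardness proofs the formula grows with the instance. They leave open whether any particular rule is hard to check, for instance ``after an order, payment and approval must both hold before shipping''.

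In this paper, we settle that question for every conditional obligation. We define a finite pattern, called an obstruction, and prove the classification in Table~\ref{tab:main} (Theorem~\ref{thm:main}). The first row improves~\cite{source} in three ways: the time is linear in the model, loops and recursion are allowed, and the obligations go beyond literals. The second row shows that no further obligation can be added unless $\mathbf{P}=\mathbf{NP}$. The shipping rule belongs to the second row. Our reduction also settles the one variant, called \textbf{1L-}, that is missing from the complexity map of \emph{partial compliance} in~\cite{global}.

\begin{table}[h]
\centering
\begin{tabular}{l|c|c|c}
Fixed obligation & Acyclic & With loops & With recursion\\\hline
without obstruction & linear time & linear time & linear time\\
with obstruction & \ co\textbf{NP}-complete\ & \ \textbf{PSPACE}-complete\ & undecidable
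\end{tabular}
\smallskip
\caption{Full compliance of structured process models.}\label{tab:main}
\end{table}

Related questions have been studied in program analysis. Gen/kill properties are tractable for parallel programs~\cite{ksv} and for sound free-choice workflow nets~\cite{emw}. M\"uller-Olm and Seidl~\cite{mos} found the three levels of our second row for parallel programs that copy values between variables, whereas our tasks only assign constants to a fixed set of propositions. Amarilli and Paperman~\cite{ap} ask whether a labelled partial order can be linearised into a fixed regular language. They prove a dichotomy for a variant, with counter-free semiautomata and vertices labelled by words, and we use one of their hardness results.

Our algorithm rests on an exchange argument: without an obstruction, a violation can always be produced in $O(k)$ left-to-right passes over the process tree. To search such executions we borrow the technique of guessing the state at the start of each pass, due to Lal and Reps~\cite{lr} and applied to depth-first schedules by Emmi et al.~\cite{eqr}. For the lower bounds, we show that an obstruction simulates a one-bit read/write register, in the spirit of the consistency testing of Gibbons and Korach~\cite{gk}, and that one such bit keeps any number of branches in lock-step.

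Section~\ref{sec:problem} defines the problem, and Section~\ref{sec:obs} introduces obstructions and states the main theorem. Section~\ref{sec:pass} gives the algorithm, Section~\ref{sec:red} gives the reductions, and Section~\ref{sec:conc} concludes. The proofs are in the appendices.

\section{Proving Regulatory Compliance}\label{sec:problem}

We describe first the process models and then the obligations. Both definitions extend those of~\cite{source}.

\subsection{Structured Business Processes}

\begin{definition}[Process Model]
A \emph{block} is a task, or has one of the forms $\kwd{SEQ}(B_1,B_2)$, $\kwd{XOR}(B_1,B_2)$, $\kwd{AND}(B_1,B_2)$, $\kwd{LOOP}(B_1)$ and $\kwd{CALL}(X)$, where $B_1,B_2$ are blocks and $X$ is a name. A \emph{structured process model} $P$ consists of a main block, a block $\kwd{body}(X)$ for each of finitely many names, and a consistent set of literals $\ann(\tau)$ for each task $\tau$. Its size $|P|$ is the number of blocks plus the total size of the annotations.

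A model is \emph{iterative} if it has no \kwd{CALL}, and \emph{acyclic} if it has neither \kwd{CALL} nor \kwd{LOOP}. Unrestricted models are called \emph{recursive}.
\end{definition}

Blocks with more than two children abbreviate nested binary blocks. We treat \kwd{start} and \kwd{end} as ordinary tasks.

\begin{definition}[Scenarios and Executions]
The \emph{scenarios} of a block are the finite trees generated by the following rules.
\begin{itemize}
\item A task is its own scenario.
\item If $S_1,S_2$ are scenarios of $B_1,B_2$, then $\kwd{SEQ}(S_1,S_2)$ is a scenario of $\kwd{SEQ}(B_1,B_2)$, and $\kwd{AND}(S_1,S_2)$ is a scenario of $\kwd{AND}(B_1,B_2)$.
\item $\kwd{XOR}(B_1,B_2)$ has the scenarios of $B_1$ and of $B_2$, and $\kwd{CALL}(X)$ has those of $\kwd{body}(X)$.
\item $\kwd{LOOP}(B_1)$ has every scenario $S$ of $B_1$, and also $\kwd{SEQ}(S,S')$ for every scenario $S'$ of $\kwd{LOOP}(B_1)$.
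\end{itemize}
The leaves of a scenario are its \emph{events}. We write $e\lhd e'$ if $e$ lies to the left of $e'$, and $e\prec e'$ if in addition their lowest common ancestor is a \kwd{SEQ} node. A \emph{schedule} lists all the events in an order that respects $\prec$. An \emph{execution} of a block is the sequence of tasks along a schedule of one of its scenarios. The scenarios and executions of $P$ are those of its main block.
\end{definition}

Thus \kwd{SEQ} concatenates executions and \kwd{AND} interleaves them. Only finite, completed executions are considered.

\subsection{Regulatory Framework}

\begin{definition}[Conditional Obligation]
An obligation $\Ob=\Obl^o\langle r,t,d\rangle$ has a type $o$, which is $a$ (\emph{achievement}) or $m$ (\emph{maintenance}). The \emph{requirement} $r$ and the \emph{deadline} $d$ are propositional formulae. The trigger $t$ is either a propositional formula (a \emph{state trigger}) or $\kwd{contain}(l)$ for a literal $l$ (a \emph{task trigger}).
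\end{definition}

Task triggers are those of~\cite{source}, and state triggers those of~\cite{global}. We write $V$ for the set of propositions in $\Ob$, and assume that $k=|V|\geq1$. Literals outside $V$ are irrelevant to $\Ob$, and we drop them from the annotations when checking it.

\begin{definition}[States and Traces]
A \emph{state} contains exactly one of $x,\neg x$ for each $x\in V$. Its update by a consistent set of literals $L$ is $\sigma\oplus L=(\sigma\setminus\{\neg l\mid l\in L\})\cup L$. Each obligation comes with an initial state $\sigma_0$. The \emph{trace} of an execution $e_1,\dots,e_n$ is $\sigma_1,\dots,\sigma_n$, where $\sigma_q=\sigma_{q-1}\oplus\ann(e_q)$.
\end{definition}

All our results hold for every choice of $\sigma_0$.

\begin{definition}[Compliance]\label{def:comply}
Position $i\geq1$ \emph{triggers} if $\sigma_i\models t$ for a state trigger, or if $l\in\ann(e_i)$ for a task trigger. Let $i^*$ be the least $q\geq i$ such that $\sigma_q\models d$ or $q=n$. The execution \emph{complies} with $\Ob$ if, for every triggering position $i$:
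\begin{description}
\item[Achievement] some state among $\sigma_i,\dots,\sigma_{i^*}$ satisfies $r$;
\item[Maintenance] every state among $\sigma_i,\dots,\sigma_{i^*}$ satisfies $r$.
\end{description}
Otherwise it \emph{violates} $\Ob$. A \emph{regulatory framework} $\Obls$ is a finite set of obligations. A model is \emph{fully compliant} with $\Obls$ if every execution complies with all of them, and \emph{partially compliant} if some execution does.
\end{definition}

The problem of~\cite{source} is the case of acyclic models, task triggers, and literals $r,d$. There a trace begins in the empty state, absent literals count as false, and \kwd{start} is annotated with $\neg r$. Taking a $\sigma_0$ that falsifies $d$ gives $r$ and $d$ the same truth values at every position of the trace.

\section{Failure Windows and Obstructions}\label{sec:obs}

\subsection{Failure Windows}

The two types of obligation can be handled together by dividing the states into three classes.

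\begin{center}
\begin{tabular}{l|c|c|c}
 & \ \emph{fulfilling}\ & \ \emph{pending}\ & \ \emph{failing}\ \\\hline
Achievement & $r$ & $\neg r\wedge\neg d$ & $\neg r\wedge d$\\
Maintenance & $r\wedge d$ & $r\wedge\neg d$ & $\neg r$
\end{tabular}
\end{center}

\begin{definition}[Failure Window]
A pair $(i,j)$ with $1\leq i\leq j\leq n$ is a \emph{failure window} of an execution if:
\begin{itemize}
\item position $i$ triggers;
\item none of $\sigma_i,\dots,\sigma_j$ is fulfilling; and
\item $\sigma_j$ is failing, or $j=n$ and $\Ob$ is an achievement obligation.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:window}
An execution violates $\Ob$ if and only if it has a failure window.
\end{lemma}

\subsection{Obstructions}

A violating execution has to avoid fulfilling states throughout its window. This is difficult to arrange when the effects of two harmless states can combine into a fulfilling one.

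\begin{definition}[Mixtures and Silent Pairs]
A state $w$ is a \emph{mixture} of states $u$ and $v$ if $w\subseteq u\cup v$. The pair $(u,v)$ is \emph{silent} if $v\not\models t$ for a state trigger, or if $l\notin v\setminus u$ for a task trigger.
\end{definition}

In both cases, $(u,v)$ is silent exactly when a task can lead from $u$ to $v$ without triggering. For a task trigger, we write $\sigma\models t$ to mean $l\in\sigma$.

\begin{definition}[Obstruction]
An \emph{obstruction} of $\Ob$ consists of states $g,u,v,w$, and for a maintenance obligation also a state $b$, such that:
\begin{description}
\item[O1] $g$ is pending and $g\models t$;
\item[O2] $u$ and $v$ are pending, and both $(u,v)$ and $(v,u)$ are silent;
\item[O3] $w$ is a fulfilling mixture of $u$ and $v$;
\item[O4] for maintenance, $b$ is failing and $(u,b)$ is silent.
\end{description}
\end{definition}

The definition does not involve the model. It can be tested by enumeration in time $2^{O(k)}|\Ob|$, where $|\Ob|$ is the length of the obligation.

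\begin{example}[One Conjunction]
The shipping rule is $\Obl^a\langle x\wedge y,\kwd{contain}(l),d\rangle$, with four distinct propositions. It has the obstruction
\[
g=u=\{l,x,\neg y,\neg d\},\qquad v=\{l,\neg x,y,\neg d\},\qquad w=\{l,x,y,\neg d\}.
\]
\end{example}

\begin{example}[The Trigger Matters]
Consider $\Obl^a\langle x\wedge y\wedge z,t,\bot\rangle$. For $t=x\wedge y$ it has the obstruction
\[
g=\{x,y,\neg z\},\quad u=\{x,\neg y,z\},\quad v=\{\neg x,y,z\},\quad w=\{x,y,z\}.
\]
Now let $t$ say that at least two of $x,y,z$ hold. By O2, each of $u,v$ would make at most one proposition true, so no mixture would make all three true. This obligation has no obstruction.
\end{example}

\subsection{The Dichotomy}

\begin{theorem}[Dichotomy]\label{thm:main}
Let $\Ob$ be a conditional obligation over $k$ propositions.
\begin{enumerate}
\item If $\Ob$ has no obstruction, then full compliance of a recursive structured model $P$ with $\Ob$ is decidable in time $2^{O(k^2)}(|P|+|\Ob|)$. A single algorithm works for all such obligations.
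\item If $\Ob$ has an obstruction, then full compliance with this fixed obligation is co\textbf{NP}-complete for acyclic models, even without \kwd{XOR}. It is \textbf{PSPACE}-complete for iterative models, and undecidable for recursive models.
\end{enumerate}
\end{theorem}

Full compliance with a framework can be checked one obligation at a time. Suppose that frameworks are drawn freely from a class of obligations with bounded $k$. Unless $\mathbf{P}=\mathbf{NP}$, the problem is then polynomial if and only if no member of the class has an obstruction. Some obligations with arbitrarily many propositions are covered as well.

\begin{corollary}[Formulae of Bounded Width]\label{cor:width}
Fix $c\geq1$, and let all clauses and terms below have at most $c$ literals. Suppose that each obligation in $\Obls$ has a task trigger or a trigger in DNF, and is either
\begin{itemize}
\item an achievement obligation where $r$ is a clause and $d$ is in DNF, or
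\item a maintenance obligation where $d$ is a clause and $r$ is in CNF.
\end{itemize}
Then full compliance of a recursive structured model $P$ with $\Obls$ is decidable in time $O(|P|\sum_{\Ob\in\Obls}|\Ob|^2)$. For obligations made of literals, the time is $O(|P|\cdot|\Obls|)$.
\end{corollary}

The last sentence contains the main result of~\cite{source}.

\section{Approach: \emph{Pass Evaluation}}\label{sec:pass}

This section gives the algorithm for the first part of Theorem~\ref{thm:main}. We restrict the schedules that have to be examined, and then examine those by aggregating summaries over the blocks.

\subsection{Passes}

\begin{definition}[Pass]
Position $p$ is a \emph{descent} of a schedule $e_1,\dots,e_n$ if $e_{p+1}\lhd e_p$. Cutting the schedule after each descent divides it into \emph{passes}.
\end{definition}

\begin{theorem}[Few Passes]\label{thm:passes}
Suppose that $\Ob$ has no obstruction. If a scenario has a schedule that violates $\Ob$, then it has such a schedule with at most $8k+9$ passes.
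\end{theorem}

The proof takes a shortest failure window, pins $O(k)$ events, and sorts the others by adjacent swaps. Inside the window, a swap produces only mixtures of two states that were already there. If such a mixture were fulfilling, it would give an obstruction.

\subsection{Monitor}

\begin{definition}[Monitor]
The \emph{monitor} of $\Ob$ is a deterministic automaton with transition function $\delta$. Its set of states $M$ consists of an absorbing state \kwd{fail} and the pairs $(\sigma,\kwd{on})$ and $(\sigma,\kwd{off})$. It starts in $(\sigma_0,\kwd{off})$.

On reading a task $\tau$ in $(\sigma,f)$, let $\sigma'=\sigma\oplus\ann(\tau)$. The step is \emph{active} if it triggers or $f=\kwd{on}$. The monitor moves to \kwd{fail} if the step is active and $\sigma'$ is failing, to $(\sigma',\kwd{on})$ if the step is active and $\sigma'$ is pending, and to $(\sigma',\kwd{off})$ otherwise. The accepting states are \kwd{fail} and, for an achievement obligation, all pairs $(\sigma,\kwd{on})$.
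\end{definition}

\subsection{Summaries and Aggregations}

Put $K=8k+9$. A \emph{summary} is a tuple $(\alpha,\beta,\mu,\nu)$ with $1\leq\alpha\leq\beta\leq K$ and $\mu,\nu\in M^K$. It says that a block can begin in pass $\alpha$ and finish in pass $\beta$, with its share of each pass $s$ taking the monitor from $\mu_s$ to $\nu_s$.

\begin{definition}[Aggregation]\label{def:agg}
The sets $\summ(B)$, for the blocks $B$ of $P$, are the least sets closed under the following rules.
\begin{description}
\item[Task] For $1\leq s\leq K$, the set $\summ(\tau)$ contains every $(s,s,\mu,\nu)$ with $\nu_s=\delta(\mu_s,\tau)$ and $\nu_{s'}=\mu_{s'}$ for all $s'\neq s$.
\item[\kwd{AND}] If $(\alpha_1,\beta_1,\mu,\kappa)\in\summ(B_1)$ and $(\alpha_2,\beta_2,\kappa,\nu)\in\summ(B_2)$, then
\[
(\min(\alpha_1,\alpha_2),\max(\beta_1,\beta_2),\mu,\nu)\in\summ(\kwd{AND}(B_1,B_2)).
\]
\item[\kwd{SEQ}] The same rule applies, with the extra condition $\beta_1\leq\alpha_2$.
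\item[\kwd{XOR}, \kwd{CALL}] The block has every summary of its children, or of the body it calls.
\item[\kwd{LOOP}] $\kwd{LOOP}(B_1)$ has every summary of $B_1$. It also has every result of the \kwd{SEQ} rule applied to a summary of $B_1$ and a summary of $\kwd{LOOP}(B_1)$, in this order.
\end{description}
A summary is \emph{accepting} if $\mu_1$ is the initial state of the monitor, $\mu_{s+1}=\nu_s$ for all $s<K$, and $\nu_K$ is accepting.
\end{definition}

The \emph{Pass Evaluation} procedure computes these sets. It reports full compliance exactly when the main block has no accepting summary.

\begin{theorem}[Pass Evaluation Correctness]\label{thm:eval}
For every obligation, the main block has an accepting summary if and only if some scenario of $P$ has a violating schedule with at most $K$ passes.
\end{theorem}

A reported violation is therefore always genuine. By Theorem~\ref{thm:passes}, the procedure decides full compliance when there is no obstruction.

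\subsection{Computational Complexity of the Evaluation}\label{sec:time}

We measure time on a random access machine. The monitor has $2^{k+1}+1$ states and there are $3^k$ possible annotations, so its table can be built in time $2^{O(k)}|\Ob|$. The number of summaries is at most $D=K^2|M|^{2K}=2^{O(k^2)}$.

Introduce a propositional atom for each pair of a block and a summary. Definition~\ref{def:agg} is then a set of Horn clauses, with $O(D^2)$ clauses per block and at most three atoms per clause. Its least model can be computed in time linear in its size~\cite{dg}. The total time is $2^{O(k^2)}(|P|+|\Ob|)$, which proves the first part of Theorem~\ref{thm:main}.

The constant is too large for direct implementation, and we have not tried to optimise it. It cannot be polynomial in $k$ unless $\mathbf{P}=\mathbf{NP}$. Indeed, $\Obl^m\langle\varphi,\top,\bot\rangle$ has no silent pair and hence no obstruction, but is co\textbf{NP}-hard to check when $\varphi$ is part of the input~\cite{global}.

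\section{An Overview of the Reductions}\label{sec:red}

We now turn to the second part of Theorem~\ref{thm:main}. All the lower bounds pass through one intermediate problem.

\subsection{A One-Bit Register}

\begin{definition}[Register Block]
A register holds one bit, initially $0$. For $c\in\{0,1\}$, the \emph{write} $W_c$ sets it to $c$, and the \emph{read} $R_c$ leaves it unchanged. A sequence of these operations is \emph{consistent} if each $R_c$ occurs while the bit is $c$. A \emph{register block} is a block in which every task, including those in the bodies it calls, is labelled by an operation or is \emph{idle}. Idle tasks are ignored when judging consistency.
\end{definition}

Fix an obstruction. We represent $0$ by the state $u$ and $1$ by the state $v$, using the annotations
\[
W_0:\ u\setminus v,\qquad W_1:\ v\setminus u,\qquad R_0:\ w\setminus v,\qquad R_1:\ w\setminus u.
\]
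Idle tasks have the empty annotation. A read of the wrong value leads to $w$, and so fulfils the obligation. For a register block $B$, let $P(B)$ be the model with main block
\[
\kwd{SEQ}(\kwd{start},\tau,B,W_0,\kwd{end}),\qquad \ann(\kwd{start})=g,\qquad \ann(\tau)=u\setminus g,
\]
where $\ann(\kwd{end})$ is $\emptyset$ for achievement and $b\setminus u$ for maintenance.

\begin{lemma}[Register Simulation]\label{lem:sim}
$P(B)$ has an execution violating $\Ob$ if and only if $B$ has a consistent execution.
\end{lemma}

\subsection{Lock-Step Branches}

Reads and writes are separate operations, so a branch may miss changes of the bit or postpone a write. The next construction prevents this by making each branch the only one able to reset the bit at certain moments.

\begin{definition}[Rounds and Threads]
Let $N\geq2$, $1\leq i\leq N$ and $c\in\{0,1\}$. The \emph{round} $\rho_i(c)$ is the sequence $X_1Y_1\cdots X_NY_N$, where:
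\begin{itemize}
\item $X_j=W_1$ if $c=0$ and $j=i$, or if $c=1$ and $j\equiv i-1\pmod N$; otherwise $X_j=R_1$;
\item $Y_j=W_0$ if $j=i$; otherwise $Y_j=R_0$.
\end{itemize}
For a binary word $z=c_1\cdots c_\ell$, the \emph{thread} $T_i(z)$ is $\rho_i(c_1)\cdots\rho_i(c_\ell)\,\rho_i(0)$.
\end{definition}

\begin{example}[Two Threads]
For $N=2$ the rounds are
\[
\begin{array}{l@{\qquad}l}
\rho_1(0)=W_1W_0R_1R_0, & \rho_1(1)=R_1W_0W_1R_0,\\
\rho_2(0)=R_1R_0W_1W_0, & \rho_2(1)=W_1R_0R_1W_0.
\end{array}
\]
If the threads choose the same bit, each of the four positions has a writer. If they choose different bits, both wait for the value $1$ at some position where neither writes it.
\end{example}

\begin{lemma}[Lock-Step]\label{lem:lock}
The threads $T_1(z_1),\dots,T_N(z_N)$ have a consistent interleaving if and only if $z_1=\dots=z_N$.
\end{lemma}

An \kwd{AND} block can therefore test whether several languages have a common word.

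\subsection{Computational Complexity with an Obstruction}

\begin{theorem}[Register Hardness]\label{thm:reg}
Deciding whether a register block has a consistent execution is \textbf{NP}-hard for acyclic blocks, even without \kwd{XOR} and idle tasks. It is \textbf{PSPACE}-hard for iterative blocks, and undecidable for recursive blocks.
\end{theorem}

With Lemma~\ref{lem:sim}, this gives the lower bounds of Theorem~\ref{thm:main}. The matching upper bounds are in Appendix~\ref{app:red}.

\subsection{Partial Compliance}

The register can also be simulated so that the consistent executions are the compliant ones. Literals suffice for this, which settles the variant \textbf{1L-} of~\cite{global}.

\begin{theorem}[Partial Compliance]\label{thm:partial}
Let $r,t,d$ be distinct propositions and let $o\in\{a,m\}$. Partial compliance of acyclic structured models with the single obligation $\Obl^o\langle r,\kwd{contain}(t),d\rangle$ is \textbf{NP}-complete. The same holds for $\Obl^o\langle r,t,d\rangle$.
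\end{theorem}

\section{Conclusion}\label{sec:conc}

For structured process models, each achievement or maintenance obligation falls into one of two cases, and its truth tables determine which.

\begin{description}
\item[No Obstruction] A bounded number of passes is enough to find a violation. Full compliance is decidable in time linear in the model, with loops and recursion allowed.
\item[Obstruction] The obligation simulates a shared bit. Full compliance is co\textbf{NP}-complete, \textbf{PSPACE}-complete or undecidable, for acyclic, iterative and recursive models respectively.
\end{description}

The classification does not cover unstructured models or obligations with compensations. We also leave open the optimal dependence on the number of propositions.

\appendix

\section{Failure Windows and Obstructions}

\begin{proof}[Lemma~\ref{lem:window}]
\textbf{Achievement}: If the condition of Definition~\ref{def:comply} fails at $i$, then $(i,i^*)$ is a failure window. Conversely, a failure window $(i,j)$ has $i^*\leq j$, so none of $\sigma_i,\dots,\sigma_{i^*}$ satisfies $r$.

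\textbf{Maintenance}: If the condition fails at $i$, choose $j\in[i,i^*]$ with $\sigma_j\not\models r$. The states $\sigma_i,\dots,\sigma_{j-1}$ falsify $d$, so $(i,j)$ is a failure window. Conversely, let $(i,j)$ be a failure window. If $j\leq i^*$, then $\sigma_j$ witnesses the violation. Otherwise $i^*<j\leq n$, so $\sigma_{i^*}$ satisfies $d$. As it is not fulfilling, it falsifies $r$. \qed
\end{proof}

\begin{proof}[Corollary~\ref{cor:width}, from Theorem~\ref{thm:main}]
We split each obligation into obligations over at most $3c$ propositions. Constant formulae and task triggers are left as they are.
\begin{enumerate}
\item A position triggers for a DNF exactly when it triggers for one of its terms. Hence an obligation is equivalent to the set of obligations obtained by taking each term as the trigger.
\item A CNF holds throughout an interval exactly when each clause does. Hence a maintenance obligation splits along the clauses of $r$.
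\item For a deadline in DNF, $i^*$ is the minimum of the values of $i^*$ for its terms. The requirement is met by this minimum exactly when it is met by each of these values. Hence an achievement obligation splits along the terms of $d$.
\item This gives $O(|\Ob|^2)$ obligations of bounded size. Each has a clause, $r$ for achievement and $d$ for maintenance, that is false in pending states and true in fulfilling states.
\item If $u$ and $v$ contain no literal of a clause, then neither does a mixture of them. By 4., O2 and O3 cannot both hold. Theorem~\ref{thm:main} therefore checks each of the obligations in time $O(|P|)$. \qed
\end{enumerate}
\end{proof}

\section{Pass Evaluation}

\subsection{Few Passes}

\begin{proof}[Theorem~\ref{thm:passes}]
An event \emph{writes} $x\in V$ if its annotation contains $x$ or $\neg x$. An \emph{inversion} of a schedule is a pair of events listed against $\lhd$. By Lemma~\ref{lem:window}, some schedule of the scenario has a failure window. Choose a schedule $e_1,\dots,e_n$ and a failure window $(i,j)$ of it so that $j-i$ is minimal and, subject to this, the number of inversions is minimal.
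\begin{enumerate}
\item No position $q\in[i+1,j]$ triggers, since $(q,j)$ would be a shorter window. Each $\sigma_q$ with $q\in[i,j-1]$ is pending, since otherwise it would be failing and $(i,q)$ would be a shorter window.

\item The \emph{checkpoints} are the following positions:
\begin{itemize}
\item $i$ and $j$, and $i+1$ if $i<j$;
\item for a task trigger, the first $h\in[i+1,j]$ with $l\notin\sigma_h$, if there is one.
\end{itemize}
We \emph{pin} each checkpoint $c$ and, for each $x\in V$, the last position at or before $c$ that writes $x$, if there is one. At most $4(k+1)$ positions are pinned.

\item Assume, for a contradiction, that $p$ is a descent and that neither $p$ nor $p+1$ is pinned. Since $e_{p+1}\lhd e_p$, we do not have $e_p\prec e_{p+1}$. Swapping the two events therefore gives a schedule with one inversion fewer. Let $\sigma'_1,\dots,\sigma'_n$ be its trace.

\item We have $\sigma'_q=\sigma_q$ for $q<p$. Consider a checkpoint $c>p+1$ and $x\in V$. The last position writing $x$ up to $c$ is after $p+1$, or is before $p$, or does not exist. In each case the swap does not change the value of $x$ at $c$. Hence $\sigma'_c=\sigma_c$, and so $\sigma'_q=\sigma_q$ for all $q\geq c$.

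\item From 4., $\sigma'_i=\sigma_i$ and $\sigma'_j=\sigma_j$. The event at $i$ has not moved, so $i$ still triggers. By minimality, $(i,j)$ is not a failure window of the new schedule. Hence $w=\sigma'_q$ is fulfilling for some $q$ with $i<q<j$.

\item Put $q'=\max(q,p+1)$. As $\sigma'_q\neq\sigma_q$, it follows from 3.\ and 4.\ that $q\geq p$ and that $[p,q']$ contains no checkpoint. This interval contains $q$, and $i+1\leq q<j$, where $i+1$ and $j$ are checkpoints. Hence $i+1<p$ and $q'<j$, so
\[
I=[p-1,q']\subseteq[i+1,j-1].
\]

\item The state $w$ is a mixture of two states $u,v$ of the old trace whose positions lie in $I$. There are two cases.
\begin{description}
\item[$q=p$] Then $w=\sigma_{p-1}\oplus\ann(e_{p+1})\subseteq\sigma_{p-1}\cup\sigma_{p+1}$.
\item[$q>p$] The last event that writes a given proposition up to position $q$ is the same in both schedules, unless it was $e_{p+1}$ and is now $e_p$. Hence $w\subseteq\sigma_q\cup\ann(e_p)\subseteq\sigma_q\cup\sigma_p$.
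\end{description}
With 5., this gives O3.

\item From 1.\ and 6., $u$ and $v$ are pending. The state $g=\sigma_i$ is pending and satisfies $t$, which gives O1. Put $b=\sigma_j$. For maintenance, $b$ is failing.

\item The pairs $(u,v)$, $(v,u)$ and $(u,b)$ are silent.
\begin{description}
\item[State trigger] From 1.\ and 6., none of $u,v,b$ satisfies $t$.
\item[Task trigger] From 1., no event in $[i+1,j]$ has $l$ in its annotation. So $l$ holds on $[i,h-1]$ and fails on $[h,j]$, or holds on all of $[i,j]$ if $h$ does not exist. From 6., $h\notin[p,q']$, so $l$ has a constant value on $I$. Thus $u$ and $v$ agree on $l$. Moreover, $l\in b$ implies $l\in u$.
\end{description}

\item From 7., 8.\ and 9., $\Ob$ has an obstruction, which contradicts the hypothesis. Hence, for every descent $p$, one of $p$ and $p+1$ is pinned. From 2., there are at most $8(k+1)$ descents, and so at most $8k+9$ passes. \qed
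\end{enumerate}
\end{proof}

\subsection{Correctness of the Aggregations}

\begin{proof}[Theorem~\ref{thm:eval}]
We extend $\delta$ to sequences of tasks.
\begin{enumerate}
\item The following holds by induction on $q$. After $q$ tasks, the monitor is in \kwd{fail} exactly when there is a failure window $(i,j)$ with $j\leq q$ and $\sigma_j$ failing. Otherwise its first component is $\sigma_q$, and its flag is \kwd{on} exactly when some triggering $i\leq q$ has $\sigma_i,\dots,\sigma_q$ all pending. By Lemma~\ref{lem:window}, the monitor accepts exactly the violating executions.

\item Call a labelling $\lambda$ of the events of a scenario by $1,\dots,K$ \emph{admissible} if $e\prec e'$ implies $\lambda(e)\leq\lambda(e')$. Let $\pi_s$ list the events labelled $s$ in the order $\lhd$. Since $\prec$ is contained in $\lhd$, the sequence $\pi_1\cdots\pi_K$ is a schedule, and it has at most $K$ passes. Every schedule with at most $K$ passes arises in this way, by labelling each event with the number of its pass.

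\item A labelling of $\kwd{AND}(S_1,S_2)$ is admissible exactly when its restrictions to $S_1$ and $S_2$ are. For $\kwd{SEQ}(S_1,S_2)$, the largest label in $S_1$ must in addition be at most the smallest label in $S_2$. In both cases, $\pi_s$ is the list for $S_1$ followed by the list for $S_2$.

\item We claim that $(\alpha,\beta,\mu,\nu)\in\summ(B)$ if and only if some scenario of $B$ has an admissible labelling with smallest label $\alpha$, largest label $\beta$, and $\delta(\mu_s,\pi_s)=\nu_s$ for all $s$.

The forward direction is by induction on the derivation of the summary, and the converse by induction on the derivation of the scenario. For a task, the claim restates the task rule. For \kwd{AND} and \kwd{SEQ} it follows from 3., with $\kappa_s$ the monitor state reached from $\mu_s$ on the events of $S_1$ labelled $s$. The rules for \kwd{XOR}, \kwd{CALL} and \kwd{LOOP} mirror the corresponding rules for scenarios, the last using the \kwd{SEQ} case.

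\item \textbf{Soundness}: Given an accepting summary of the main block, take the labelled scenario provided by 4. Since $\mu_{s+1}=\nu_s$, the monitor accepts $\pi_1\cdots\pi_K$. From 1.\ and 2., this is a violating schedule with at most $K$ passes.

\item \textbf{Completeness}: Given a violating schedule with at most $K$ passes, write it as $\pi_1\cdots\pi_K$ using 2. Let $\mu_s$ and $\nu_s$ be the monitor states before and after $\pi_s$. From 1.\ and 4., they give an accepting summary of the main block. \qed
\end{enumerate}
\end{proof}

\section{The Reductions}\label{app:red}

\subsection{Register Simulation}

\begin{proof}[Lemma~\ref{lem:sim}]
Consider an execution of $P(B)$, of length $n$.
\begin{enumerate}
\item We have $\sigma_1=g$ and $\sigma_2=u$. By O1, position $1$ triggers and $g$ is pending.

\item By O3, $w$ agrees with $u$ and $v$ wherever these two agree. The four annotations therefore act as follows, where each row gives the current state.
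\[
\begin{array}{c|cccc}
 & \ W_0\ & \ W_1\ & \ R_0\ & \ R_1\ \\\hline
u & u & v & u & w\\
v & u & v & w & v\\
w & u & v & w & w
\end{array}
\]

\item From 2., the states $\sigma_2,\dots,\sigma_{n-1}$ lie in $\{u,v,w\}$. They follow the register until the first inconsistent read, which produces $w$. So $w$ occurs if and only if the execution of $B$ is inconsistent.

\item The final $W_0$ gives $\sigma_{n-1}=u$. Hence $\sigma_n=u$ for achievement and $\sigma_n=b$ for maintenance.

\item No failure window starts after position $1$.
\begin{description}
\item[State trigger] By O2 and O4, a later position can trigger only in the state $w$, which is fulfilling.
\item[Task trigger] The four annotations are subsets of $(u\setminus v)\cup(v\setminus u)$, so by O2 they do not contain $l$. By O1, $l\notin u\setminus g$, and by O4, $l\notin b\setminus u$. So no later position triggers.
\end{description}

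\item No state before $\sigma_n$ is failing. From 5., the only possible failure window is $(1,n)$. From 1., 3.\ and 4., it is a failure window exactly when the execution of $B$ is consistent. Lemma~\ref{lem:window} completes the proof. \qed
\end{enumerate}
\end{proof}

\subsection{Lock-Step Branches}

\begin{proof}[Lemma~\ref{lem:lock}]
The \emph{slot} of an operation is its position in its own thread. An operation in slot $s$ has subscript $s\bmod2$. Thread indices are taken modulo $N$.

\textbf{Completeness}: Suppose that all the words are equal. In each round, thread $j$ writes at $Y_j$. At $X_j$, thread $j$ writes if the bit of the round is $0$, and thread $j+1$ writes if it is $1$. Execute the slots in order, starting each slot with its write. This interleaving is consistent.

\textbf{Soundness}: Fix a consistent interleaving. The \emph{phase} of an operation is the number of changes of the bit up to and including that operation. The write that makes the $s$-th change \emph{opens} phase $s$. It is a $W_1$ for odd $s$ and a $W_0$ for even $s$. The \emph{lag} of an operation is its phase minus its slot.
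\begin{enumerate}
\item By consistency, the phase of an operation has the parity of its slot. So phases are positive and strictly increase along each thread. Hence lags are non-negative and never decrease along a thread.

\item Let $L$ be the greatest length of a thread. From 1., the phases $1,\dots,L$ are all opened.

\item Each even phase $s\leq L$ is opened by a $W_0$ in slot $s$. We show this by induction on $s$. From 1., the opening $W_0$ lies in an even slot $s'\leq s$. At most one thread has a $W_0$ in any given slot. If $s'<s$, then by the induction hypothesis this very write opened phase $s'$, which is impossible.

\item Apply 3.\ to $s=L-2N+2i$, for $1\leq i\leq N$. Only thread $i$ can have a $W_0$ in this slot. So thread $i$ reaches this slot, and has lag $0$ there.

\item Thread lengths are multiples of $2N$. From 4., they all equal $L$, so the words $z_i$ have the same length. From 1.\ and 4., every operation in a slot at most $L-2N$ has lag $0$.

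\item Let $s\leq L-2N$ be odd. From 1., the $W_1$ that opens phase $s$ has slot at most $s$. From 5., its slot is exactly $s$.

\item Take any round except the last, and let $c^1,\dots,c^N$ be the bits of the threads in that round. From 6., for every $j$ some thread writes at $X_j$. That is, $c^j=0$ or $c^{j+1}=1$. Hence $c^1\leq c^2\leq\dots\leq c^N\leq c^1$, and all the bits are equal. Therefore $z_1=\dots=z_N$. \qed
\end{enumerate}
\end{proof}

\subsection{Register Hardness and the Dichotomy}

We use three known results.
\begin{description}
\item[F1] Given words over $\{a,b\}$, it is \textbf{NP}-hard to decide whether they have an interleaving in $(ab)^*$~\cite[Theorem~3.6]{ap}.
\item[F2] Given any number of regular expressions, it is \textbf{PSPACE}-complete to decide whether their languages have a common word~\cite{kozen,mns}.
\item[F3] It is undecidable whether two context-free grammars generate a common word~\cite{bps}.
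\end{description}
In F2 and F3, a fixed-length code lets us take the alphabet to be $\{0,1\}$. We may also assume that there are at least two languages, that no expression uses the symbol $\emptyset$, and that every nonterminal has a production.

\begin{proof}[Theorem~\ref{thm:reg}]
\textbf{Acyclic blocks}:
\begin{enumerate}
\item Take an instance of F1 and discard its empty words. We may assume that it contains $H\geq1$ copies of $a$ and $H$ copies of $b$, as other instances are trivial.
\item Replace $a$ by $W_1$ and $b$ by $W_0$, and add the word $(R_1R_0)^H$. Make each word a \kwd{SEQ} block, and join these blocks by \kwd{AND}.
\item In a consistent execution, the added word forces $2H$ changes of the bit. There are only $2H$ writes, so they occur in the order $(W_1W_0)^H$. Conversely, if the writes can be put in this order, then placing one read after each write gives a consistent execution.
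\end{enumerate}

\textbf{Iterative and recursive blocks}:
\begin{enumerate}
\item Let $L_1,\dots,L_N$ be the languages of an instance of F2 or F3. Translate the description of $L_i$ into a block as follows. A letter $c$ becomes the \kwd{SEQ} block of $\rho_i(c)$, and the empty word becomes an idle task. Concatenation becomes \kwd{SEQ} and union becomes \kwd{XOR}. A star becomes the \kwd{XOR} of an idle task and a \kwd{LOOP}. A nonterminal becomes a \kwd{CALL}, whose body is the \kwd{XOR} of its translated productions.
\item Let $B_i$ be this block followed by $\rho_i(0)$. Ignoring idle tasks, its executions are exactly the threads $T_i(z)$ with $z\in L_i$.
\item By Lemma~\ref{lem:lock}, $\kwd{AND}(B_1,\dots,B_N)$ has a consistent execution if and only if $L_1\cap\dots\cap L_N\neq\emptyset$. The construction takes polynomial time, and for F2 it uses no \kwd{CALL}. \qed
\end{enumerate}
\end{proof}

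\begin{proof}[Theorem~\ref{thm:main}]
The first part follows from Theorems~\ref{thm:passes} and~\ref{thm:eval} and the time bound of Section~\ref{sec:time}.

For the second part, $P(B)$ adds to $B$ only four tasks and \kwd{SEQ} blocks. The lower bounds therefore follow from Lemma~\ref{lem:sim} and Theorem~\ref{thm:reg}.

In an acyclic model, a scenario has at most $|P|$ nodes. A scenario together with a violating schedule is thus a certificate checkable in polynomial time, and full compliance is in co\textbf{NP}.

In an iterative model, each block has at most one running instance at a time. A configuration is described by marking each block as waiting, running or finished, where the marks inside a loop are reset at each iteration. We can guess an execution task by task, storing only these marks and the state of the monitor. By Savitch's theorem, full compliance is in \textbf{PSPACE}. \qed
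\end{proof}

\subsection{Partial Compliance}

\begin{proof}[Theorem~\ref{thm:partial}]
For membership in \textbf{NP}, guess a scenario and a schedule. For hardness, let $B$ be an acyclic register block without idle tasks.
\begin{enumerate}
\item Obtain $B'$ from $\kwd{SEQ}(B,W_0)$ by replacing every $W_0$ with $\kwd{SEQ}(W_0,R_0)$. We call the new read the \emph{companion} of that write. Then $B'$ has a consistent execution if and only if $B$ has one.

\item Define literals $(x,y)=(\neg d,r)$ for achievement and $(x,y)=(r,d)$ for maintenance. In both cases, a state containing $x,\neg y$ is pending, one containing $x,y$ is fulfilling, and one containing $\neg x,\neg y$ is failing.

\item Take the model $\kwd{SEQ}(\kwd{start},B',\kwd{end})$ with the annotations
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
W_1:\ \{t,x,\neg y\}, & W_0:\ \{\neg t,y\}, & \kwd{start}:\ \{\neg t,\neg x,\neg y\},\\
R_1:\ \{t,\neg y\}, & R_0:\ \{\neg t,\neg x\}, & \kwd{end}:\ \{\neg t,d\}.
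\end{array}
\]
For either kind of trigger, the triggering positions are exactly those of $W_1$ and $R_1$. Also, \kwd{start} contains $\neg r$ and \kwd{end} contains $d$, as assumed in~\cite{source}.

\item An execution complies if and only if:
\begin{enumerate}
\item $x$ holds just before each $R_1$; and
\item no $W_1$ or $R_1$ is directly followed by $R_0$.
\end{enumerate}
Indeed, if (a) fails, then some position triggers in a failing state. If (a) holds, then every $W_1$ and $R_1$ produces a state containing $x,\neg y$. Each maximal run of these tasks is followed either by $W_0$, which produces a fulfilling state, or by $R_0$, which produces a failing one. The claim follows from Lemma~\ref{lem:window}.

\item \textbf{Completeness}: A consistent execution of $B'$ satisfies (b). It also satisfies (a), because the last write before an $R_1$ is a $W_1$ and no $R_0$ lies between them.

\item \textbf{Soundness}: Take a schedule satisfying (a) and (b). Postpone each $W_0$ until just before the first $R_0$ that follows it, keeping the relative order of the $W_0$'s. No $W_0$ passes its companion, which precedes all its other $\prec$-successors, so the result is again a schedule. The order of the other operations is unchanged. We check that the result is consistent.
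\begin{description}
\item[$R_0$] By (b), each $R_0$ is the first operation or is directly preceded by $W_0$ or $R_0$, and the postponement preserves this. By induction, the bit is $0$ at each $R_0$.
\item[$R_1$] By (a), each $R_1$ is preceded by a $W_1$ with no $R_0$ in between. There is no $W_0$ in between either, since each maximal run of $W_0$'s is now directly followed by $R_0$. So the bit is $1$ at each $R_1$.
\end{description}

\item From 1.\ and 4.--6., the model is partially compliant if and only if $B$ has a consistent execution. This is \textbf{NP}-hard to decide by Theorem~\ref{thm:reg}. \qed
\end{enumerate}
\end{proof}

\end{document}
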